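# Towards Universal Deep Attention on Bounded-Degree Graphs: The Softmax Problem and a Normalization Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph attention is believed to lose expressive power because its features and its cumulative attention collapse to rank one. We show that this collapse need not limit what is computed, and that the normalization of the attention scores does. We study *pure attention* networks, which multiply features by positive attention matrices and have no residual connections, value matrices, or activations outside the scores. Graphs have bounded degree and finitely many node labels, which record the degrees.

With the symmetric normalization of AERO-GNN (Lee et al., 2023), **a pure attention network with one scalar per node exactly simulates any finite-state message-passing algorithm, one layer per round, at every depth and graph size.** Its scores can be arbitrarily close to uniform. The same holds for every member of a one-parameter family of normalizations except softmax. If each node has a differently labeled neighbor, one shared layer suffices and can tolerate constant adversarial noise. Under the same condition, a multi-head version reproduces any continuous sum-aggregation GNN with a compact state space, in exact arithmetic.

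In contrast, softmax attention with linear propagation and a bounded score ratio fails a reachability task under exponentially small noise, for every width, depth, and hop attention. Finally, AERO-GNN itself simulates $K$ rounds with $2K$ layers, fixed width, and weights of size $O(\log K)$.

## 1. Introduction

Graph neural networks (GNNs) compute node representations by exchanging messages along edges. A typical layer propagates features between neighbors and then transforms them with weight matrices and nonlinearities. Attention-based GNNs (Veličković et al., 2018; Brody et al., 2022) also let the features determine the propagation weights.

Lee et al. (2023) asked whether attention stays expressive when many such layers are stacked. They identified two problems. Attention that reads only the current features cannot separate nodes whose features have merged. Moreover, the product of the attention matrices, called the cumulative attention, becomes smooth. Their model, AERO-GNN, propagates linearly and adds signed hop attention and a memory of earlier layers. Its guarantees say that suitable parameters keep attention coefficients distinct. They do not say what the network can compute, and nonlinear propagation is left as future work.

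Later theory has been mostly negative. Wu et al. (2023) proved exponential over-smoothing for softmax attention under conditions on the weights and activations. Rank collapse has been proposed as the cause of over-smoothing (Roth & Liebig, 2023) and as its proper measure (Zhang et al., 2025). Positive results on the power of GNNs, meanwhile, rely on nonlinear feature updates (Xu et al., 2019; Loukas, 2020; Rosenbluth & Grohe, 2025).

Can attention alone carry an arbitrarily long computation? In this work, we show that it can, even when the features have rank one from the start. The ingredient responsible is the symmetric normalization, which Lee et al. adopted mainly for training stability. Under softmax, a constant feature stays constant forever. Under symmetric normalization, a rank-one feature matrix retains one free magnitude per node, and attention can write to it.

Our contributions, for bounded-degree graphs whose finite labels record degrees, are as follows.

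1. **The problem.** Softmax attention with linear propagation and a bounded score ratio cannot decide reachability under noise of size $e^{-\Omega(n)}$ on $n$-node graphs. Hop attention and memory do not help (Theorem 1).
2. **The remedy.** Every other normalization in a natural family simulates all finite-state message passing with one scalar per node (Theorem 2). If each node has a differently labeled neighbor, there are also a noise-tolerant version (Theorem 3) and an exact real-valued version (Theorem 4).
3. **AERO-GNN.** The architecture as published performs the finite-state simulation with two layers per round and logarithmic weights (Theorem 5).

## 2. Preliminaries

**Graphs.** Let $G=(V,E)$ be a finite undirected graph with $n$ nodes. The neighborhood $N(i)$ includes $i$ itself, and $d_i=|N(i)|$. Each node has a label $x_i$ from a fixed finite set $\Sigma$.

**Message Passing.** A *finite-state algorithm* has a finite state set $Q$, an initial state for each label, and a transition rule $\delta$. Its state at round $k\ge1$ is
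$$q_i^{(k)}=\delta\big(q_i^{(k-1)},\ \{\!\{q_j^{(k-1)}:j\in N(i)\}\!\}\big),$$
where double braces denote a multiset.

A *continuous GNN* has inputs $h_i^{(0)}\in[0,1]^w$ and updates
$$h_i^{(k)}=F\Big(x_i,\ h_i^{(k-1)},\ \sum_{j\in N(i)}M(x_j,h_j^{(k-1)})\Big).$$
Here $F$ and $M$ are continuous, with values in $[0,1]^w$ and $[0,1]^{w'}$ respectively.

**Edge Attention.** At layer $k$, positive scores $\check\alpha^{(k)}_{ij}$, for $j\in N(i)$, are normalized into a matrix $\mathcal A^{(k)}$. Propagation is linear:
$$H^{(k)}=\mathcal A^{(k)}H^{(k-1)}.$$
The network is a *pure attention network* if $H_i^{(0)}$ depends only on the input of node $i$ and $\check\alpha^{(k)}_{ij}=\Psi_k(H_i^{(k-1)},H_j^{(k-1)})$. It is *scalar* if $H_i^{(k)}$ is one number, written $u_i^{(k)}$. In the *multi-head* version, each coordinate has its own score function, which reads the full feature vectors.

**Cumulative Attention.** Let $T^{(k)}=\mathcal A^{(k)}\cdots\mathcal A^{(1)}$. Following Lee et al., its smoothness score $S(T^{(k)})$ is the average $\ell_1$ distance between its $\ell_1$-normalized rows.

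**Hop Attention.** AERO-GNN also maintains $Z_i^{(k)}=\sum_{\ell\le k}\gamma_i^{(\ell)}H_i^{(\ell)}$. With $\sigma=\mathrm{ELU}$ and $\tilde Z^{(k)}=\lambda_kZ^{(k)}$, it sets
$$\check\alpha^{(k)}_{ij}=\operatorname{softplus}\big(W_{edge}^{(k)\top}\sigma(\tilde Z_i^{(k-1)}\Vert\tilde Z_j^{(k-1)})\big),$$
$$\gamma_i^{(k)}=W_{hop}^{(k)\top}\sigma(H_i^{(k)}\Vert\tilde Z_i^{(k-1)})+b_{hop}^{(k)}.$$
For $k=0$, the $\tilde Z$ input of $\gamma$ is omitted. The prescribed scales $\lambda_k$ lie in a compact subinterval of $(0,\infty)$. The output is $\sigma(Z^{(k_{max})})W^*$.

## 3. Theoretical Analysis on Normalization

### 3.1. A Unified View of Normalization

Let $r_i=\sum_{j\in N(i)}\check\alpha_{ij}$. For $s\in\mathbb R$, the *$s$-normalization* is
$$\alpha_{ij}=\frac{\check\alpha_{ij}}{r_i^{\,1-s}\,r_j^{\,s}}.$$
Softmax is $s=0$, and AERO-GNN uses $s=1/2$. Uniform scores with $s=1/2$ give the propagation matrix of GCN (Kipf & Welling, 2017).

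Write $P_{ij}=\check\alpha_{ij}/r_i$ for the softmax weights. Then
$$(\mathcal Au)_i=r_i^{\,s}\sum_{j\in N(i)}P_{ij}\,\frac{u_j}{r_j^{\,s}}.\tag{1}$$
Thus every $s$-normalized layer is similar to a softmax layer and has the same eigenvalues. The difference appears only when layers are composed. For $s\neq0$, the scores also choose the change of basis in (1), anew at each layer.

### 3.2. The Problem of Softmax

The first assumption is used throughout. The second is used only where stated.

**Assumption 1.** There is a fixed function $d:\Sigma\to\{1,\dots,\Delta\}$ with $d_i=d(x_i)$ for all $i$.

**Assumption 2.** Every node has a neighbor with a different label.

Our lower bound holds for a class much larger than pure attention.

**Definition 1.** The *history* of node $i$ at layer $k$ is $(x_i,H_i^{(0)},\dots,H_i^{(k)})$. A *$\kappa$-softmax network with memory* propagates linearly with $s=0$, starting from features that depend only on the labels. Each score is an arbitrary function of the histories of its two endpoints, subject to $\check\alpha_{ij}\le\kappa\,\check\alpha_{ij'}$ for all $j,j'\in N(i)$. The output of a node is an arbitrary function of its history.

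This includes AERO-GNN with bounded scores and its normalization replaced by softmax.

In the *reachability task*, the labels mark some nodes as open and one open node as the source. Each node must decide whether a path of open nodes joins it to the source. Flooding, a finite-state algorithm, solves this in $n$ rounds.

**Theorem 1.** *For every $\kappa\ge1$, there are $c>0$ and arbitrarily large connected reachability instances, satisfying Assumptions 1 and 2 with fixed $\Sigma$ and $\Delta$, with the following property. Each instance has a reachable node $i_+$ and an unreachable node $i_-$. Take any $\kappa$-softmax network with memory, of any width and depth, with initial entries in $[-C,C]$. Changing the features at one layer by at most $Ce^{-cn}$ per entry makes the outputs at $i_+$ and $i_-$ equal.*

All proofs are in Appendix A.

## 4. Proposed Construction

### 4.1. Overview

For a positive vector $\mu$, let $\bar\mu_i=d_i^{-1}\sum_{j\in N(i)}\mu_j$. If the nodes currently broadcast the messages $\mu$, we keep the feature
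$$u_i=\theta_i\,\bar\mu_i/\mu_i,$$
where $\theta_i$ depends only on the label. The key fact is that one attention layer can replace $\mu$ by *any* new positive message vector $\nu$, leaving no trace of $\mu$. Nothing accumulates, so the step can be repeated forever.

### 4.2. Attention Functions

For a real vector $\omega$, let $\langle\omega\rangle_i^\mu=\sum_{j\in N(i)}\mu_j\omega_j\big/\sum_{j\in N(i)}\mu_j$.

**Lemma 1 (Message replacement).** *Let $s\ne0$. Let $\mu,\nu,\theta,\rho$ be positive vectors, let $\omega,t$ be real vectors, and let $u_i=\rho_i\theta_i\bar\mu_i/\mu_i$. Suppose that the scores*
$$\check\alpha_{ij}=\Big(\frac{u_i\mu_i}{\nu_i}\Big)^{1/s}\frac{\mu_j}{d_i\bar\mu_i}\Big(1+t_i\big(\omega_j-\langle\omega\rangle_i^\mu\big)\Big)\tag{2}$$
*are positive. Then*
$$(\mathcal Au)_i=\rho_i(1+t_i\chi_i)\,\theta_i\,\frac{\bar\nu_i}{\nu_i},\qquad\text{where }\ \chi_i=\langle\omega\rangle_i^\nu-\langle\omega\rangle_i^\mu.$$

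With $t=0$, the lemma replaces the messages and leaves $\rho$ unchanged. With $\chi_i\neq0$, the parameter $t_i$ lets node $i$ change its own factor $\rho_i$ without affecting any other node. We use this both to correct errors and to store real numbers.

### 4.3. Theoretical Merits

In Theorems 2–4, fix any $s\neq0$ and $\varepsilon\in(0,1)$. The networks and constants depend on $s$, $\varepsilon$, $\Delta$, and the algorithm being simulated. They do not depend on the graph or the depth.

**Theorem 2 (Exact simulation).** *For every finite-state algorithm, there are a finite set $U\subset(0,\infty)$, a scalar pure attention network, and decoders $\operatorname{dec}_k$ such that the following hold on all inputs satisfying Assumption 1.*

1. *For all $i$ and $k\ge0$, we have $u_i^{(k)}\in U$ and $\operatorname{dec}_k(u_i^{(k)})=q_i^{(k)}$.*
2. *The scores have the form $\Psi_k(u,u')=\exp(a_k(u)+b_k(u'))$ and lie in $[1-\varepsilon,1+\varepsilon]$.*
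3. *The triples $(a_k,b_k,\operatorname{dec}_k)$ are eventually periodic in $k$. If the inputs also satisfy Assumption 2, one triple serves all layers.*
4. *If $G$ is connected, then $S(T^{(k)})\to0$.*

**Remark 1.** This network has both problems identified by Lee et al. Its attention reads only the current features, and its cumulative attention becomes completely smooth. Its features also have rank one at every layer. None of these properties therefore implies a loss of computational power. For $s=1/2$, its attention matrices can be arbitrarily close to the GCN matrix.

**Corollary 1.** *Under Assumption 1 and for $s\ne0$, a node function is computed by a finite-depth scalar pure attention network with a decoder if and only if it is determined by a fixed number of rounds of color refinement (1-WL).*

The simulation can also be made to correct its own errors.

**Theorem 3 (Constant noise).** *For every finite-state algorithm, there are $\eta>0$, one continuous score function $\Psi$ with values in $[1-\varepsilon,1+\varepsilon]$, and one decoder with the following property. On all inputs satisfying Assumptions 1 and 2, the scalar pure attention network that repeats $\Psi$ decodes to $q_i^{(k)}$ at every layer $k$. This remains true if an adversary multiplies every score and every feature, at every layer, by factors in $[1-\eta,1+\eta]$.*

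**Remark 2.** Approximation and rounding errors count as noise. Hence one fixed scoring MLP, evaluated at one fixed precision, works for all graph sizes and depths. Applied to flooding, Theorem 3 solves the instances of Theorem 1 under constant noise. For every $\kappa>1$, softmax is thus the only $s$-normalization that cannot do so with score ratio at most $\kappa$.

With several heads, finiteness of the state space can be dropped.

**Theorem 4 (Real-valued simulation).** *For every continuous GNN, there is a pure attention network with $w+w'+1$ scalar heads that recovers $h_i^{(k)}$ exactly from $H_i^{(k)}$, for all $i$ and $k$, on all inputs satisfying Assumptions 1 and 2. Its score functions and decoder are continuous and shared by all layers. Its scores lie in $[1-\varepsilon,1+\varepsilon]$.*

Finally, we return to the architecture of Lee et al., whose scores read $Z$ and pass through softplus.

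**Theorem 5 (AERO-GNN).** *For every finite-state algorithm and $\Delta$, there are a width $d_H$ and a constant $C$ with the following property. For every $K\ge1$, some AERO-GNN with $2K$ layers and width $d_H$ predicts $q_i^{(K)}$, as its largest output coordinate, on all inputs satisfying Assumption 1. Its parameters are bounded by $C\log(K+1)$. Every $H^{(k)}$ and $Z^{(k)}$ has rank one and entries bounded by $C$. If softplus is replaced by $\exp$, the parameters are also bounded by $C$.*

**Remark 3.** Conditions of the kind we assume are unavoidable for pure attention. Replacing every node by a clique of equally many copies, with labels and adjacencies inherited, leaves all features unchanged. Degrees must therefore be supplied if neighbors are to be counted. On a regular graph with one label, the features never change. Without a condition like Assumption 2, a shared decoder cannot even report the parity of the round.

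## 5. A Worked Example

Take two adjacent nodes, $s=1/2$, and $\theta=(1,1)$. We replace the messages $(1,1)$ by $(1,3)$, and then by $(1,1)$ again. Equation (2) with $t=0$ gives

| Layer | Scores | Attention matrix | Features |
|---|---|---|---|
| 1 | $\begin{pmatrix}1/2&1/2\\ 1/18&1/18\end{pmatrix}$ | $\begin{pmatrix}1/2&3/2\\ 1/6&1/2\end{pmatrix}$ | $(1,1)\to(2,2/3)$ |
| 2 | $\begin{pmatrix}1&3\\ 1&3\end{pmatrix}$ | $\begin{pmatrix}1/4&3/4\\ 1/4&3/4\end{pmatrix}$ | $(2,2/3)\to(1,1)$ |

Both attention matrices have rank one, so $S(T^{(k)})=0$ from the first layer on. Nevertheless, the first layer delivers each message to the other node, and the second clears the channel exactly. A softmax layer would leave $(1,1)$ unchanged.

## 6. Discussion

Over-smoothing theorems cover fixed propagation matrices (Oono & Suzuki, 2020) and row-stochastic attention (Wu et al., 2023; Roth, 2026). Zhang et al. (2025) unify such results through a dominant eigenvector shared by all layers. Theorem 2 shows how much can happen without a shared eigenvector, even for nearly uniform scores. For Transformers, Dong et al. (2021) proved rank collapse of pure softmax attention.

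On the expressive side, GNNs match color refinement (Xu et al., 2019; Morris et al., 2019), even with one-dimensional features (Bravo et al., 2024). Recurrent GNNs correspond to distributed automata (Ahvonen et al., 2024). Given the graph size, they reach the limit of computable message passing with no degree bound (Rosenbluth & Grohe, 2025). All of these models transform their features nonlinearly. In ours, the nonlinear computation is confined to the scores and the decoder, and features are only multiplied by positive matrices of spectral radius one. Chazelle (2012) showed that state-dependent averaging can simulate Turing machines when the communication graph changes with the state. Here the graph is fixed and every edge keeps nearly its uniform weight.

Several tools are borrowed. The change of basis in (1) is a classical diagonal similarity, as in Doob's transform. Generic injective encodings are standard in expressivity proofs, and our twin nodes follow the style of Cai et al. (1992). Olesker-Taylor et al. (2024) study the robustness of expanders to biased walks, a crude form of which enters Theorem 1. To our knowledge, Lemma 1 and the resulting simulations are new.

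The results have limits. They concern representation, and we make no claim about training. The set $U$ can be very large and the tolerance $\eta$ very small, depending on the algorithm and $\Delta$. Theorem 4 assumes exact arithmetic. Theorem 1 does not cover softmax networks with amplifying value matrices or with memory fed back into the propagated features. We do not know whether the factor $\log K$ in Theorem 5 can be removed while keeping softplus.

## References

- Ahvonen, V., Heiman, D., Kuusisto, A., Lutz, C. Logical characterizations of recurrent graph neural networks with reals and floats. NeurIPS, 2024.
- Bravo, C., Kozachinskiy, A., Rojas, C. On dimensionality of feature vectors in MPNNs. ICML, 2024.
- Brody, S., Alon, U., Yahav, E. How attentive are graph attention networks? ICLR, 2022.
- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
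- Chazelle, B. The dynamics of influence systems. FOCS, 2012.
- Dong, Y., Cordonnier, J.-B., Loukas, A. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. ICML, 2021.
- Kipf, T., Welling, M. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- Lee, S. Y., Bu, F., Yoo, J., Shin, K. Towards deep attention in graph neural networks: Problems and remedies. ICML, 2023.
- Loukas, A. What graph neural networks cannot learn: Depth vs width. ICLR, 2020.
- Lubotzky, A., Phillips, R., Sarnak, P. Ramanujan graphs. Combinatorica, 1988.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
- Olesker-Taylor, S., Sauerwald, T., Sylvester, J. Time-biased random walks and robustness of expanders. arXiv:2412.13109, 2024.
- Oono, K., Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
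- Rosenbluth, E., Grohe, M. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
- Roth, A. Towards understanding and avoiding limitations of convolutions on graphs. arXiv:2602.04709, 2026.
- Roth, A., Liebig, T. Rank collapse causes over-smoothing and over-correlation in graph neural networks. LoG, 2023.
- Veličković, P., et al. Graph attention networks. ICLR, 2018.
- Wu, X., Ajorlou, A., Wu, Z., Jadbabaie, A. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS, 2023.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Zhang, K., Deidda, P., Higham, D., Tudisco, F. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591, 2025.

## Appendix A. Proofs

### A.1. Regarding Softmax

**Proof of Theorem 1.** Let $\zeta=1/(2\kappa)$. Choose $p\ge2$ with $(1-\zeta)(4\kappa)^{1/p}\le1-\zeta/2$. Then choose $\lambda_*>0$ with $2\lambda_*^{2/p}\le1/4$.

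We use the theorem of Lubotzky et al. (1988). For every prime $D-1\equiv1\pmod 4$, there are arbitrarily large connected non-bipartite $D$-regular graphs whose random-walk matrices have all nontrivial eigenvalues at most $2\sqrt{D-1}/D$ in absolute value. Fix $D$ so that this bound is at most $\lambda_*$, and let $G_0$ be such a graph with $n/2$ nodes.

*The instance.* Let $\{v_0,\dots,v_L\}$ be a maximal independent set of $G_0$, so that $L+1\ge n/(2D+2)$. The graph $G$ has twin nodes $(v,+)$ and $(v,-)$ for each node $v$ of $G_0$, and two kinds of edges:

- For each edge $vv'$ of $G_0$, join both twins of $v$ to both twins of $v'$.
- For $1\le\ell\le L$, join $(v_{\ell-1},+)$ to $(v_\ell,+)$, and $(v_{\ell-1},-)$ to $(v_\ell,-)$.

The open nodes are the $(v_\ell,\pm)$, and the source is $(v_0,+)$. A label records the degree and whether the node is open or the source. We have $2D+1\le d_i\le2D+3$. Independence and maximality give Assumption 2. The open nodes induce two disjoint paths, so $i_+=(v_L,+)$ is reachable and $i_-=(v_L,-)$ is not.

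*The twins agree for a long time.* At layer $k$, the twins of $v$ have equal histories unless $v\in\{v_0,\dots,v_k\}$. This is clear for $k=0$. If it holds at layer $k$ and $v\notin\{v_0,\dots,v_{k+1}\}$, then the twins of $v$ have equal histories and see the same multiset of neighbor histories. They therefore receive the same next feature. In particular, $i_+$ and $i_-$ have equal histories at layer $L-1$.

*The features merge.* Let $P_0$ be the random-walk matrix of the $2D$-regular graph formed by the first kind of edges. Let $\Pi=\mathbf 1\mathbf 1^\top/n$. Then $\|P_0-\Pi\|_{2\to2}\le\lambda_*$ and $\|P_0-\Pi\|_{\infty\to\infty}\le2$. The Riesz–Thorin theorem gives
$$\|P_0-\Pi\|_{p\to p}\le2\lambda_*^{2/p}\le1/4.$$

Every attention matrix $P$ of the network has $1/(\kappa d_i)\le P_{ij}\le\kappa/d_i$ for $j\in N(i)$. Hence $P\ge\zeta P_0$ entrywise, and the column sums of $P$ are at most $2\kappa$. Write $P=\zeta P_0+(1-\zeta)P_1$. Then $P_1$ is row-stochastic with column sums at most $4\kappa$, and Jensen's inequality gives $\|P_1\|_{p\to p}\le(4\kappa)^{1/p}$.

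Both $P_0$ and $P_1$ fix constants. The seminorm $[f]=\min_{a\in\mathbb R}\|f-a\mathbf 1\|_p$ therefore satisfies
$$[Pf]\le\big(\zeta/4+(1-\zeta)(4\kappa)^{1/p}\big)[f]\le(1-\zeta/4)[f].$$
So two entries in the same column of $H^{(L-1)}$ differ by at most $2Cn^{1/p}(1-\zeta/4)^{L-1}$. This is at most $Ce^{-cn}$ for some $c=c(\kappa)>0$ and all large $n$.

*The perturbation.* Replace every row of $H^{(L-1)}$ by the common row of $i_+$ and $i_-$. Softmax fixes constant columns, so the features never change again. The two nodes have equal histories at all layers, and hence equal outputs. If the network has fewer than $L$ layers, no perturbation is needed. ∎

### A.2. Regarding Exact Simulation

**Proof of Lemma 1.** The weights
$$P_{ij}=\frac{\mu_j}{d_i\bar\mu_i}\Big(1+t_i\big(\omega_j-\langle\omega\rangle_i^\mu\big)\Big)$$
sum to one over $j\in N(i)$. Hence $r_i^{\,s}=u_i\mu_i/\nu_i$ and $u_j/r_j^{\,s}=\nu_j/\mu_j$. By (1),
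$$(\mathcal Au)_i=\frac{u_i\mu_i}{\nu_i}\cdot\frac1{d_i\bar\mu_i}\sum_{j\in N(i)}\nu_j\Big(1+t_i\big(\omega_j-\langle\omega\rangle_i^\mu\big)\Big)=\frac{u_i\mu_i}{\bar\mu_i}\cdot\frac{\bar\nu_i}{\nu_i}\,(1+t_i\chi_i).$$
Finally, $u_i\mu_i/\bar\mu_i=\rho_i\theta_i$. ∎

From now on, we enlarge the states so that each state $q$ records a label $x(q)$, which the algorithm preserves.

A *type* is a pair $\tau=(p,\mathbf n)$, where $p\in Q$ and $\mathbf n=(n_q)_{q\in Q}$ is a vector of nonnegative integers with $n_p\ge1$ and $\sum_qn_q=d(x(p))$. It describes a node's state and the multiset of states in its neighborhood. The type is *flat* if $n_q=0$ for all $q\ne p$.

Given $\vartheta:\Sigma\to(0,\infty)$ and $m:Q\to(0,\infty)$, the *code* of $\tau$ is
$$c(\tau)=\vartheta(x(p))\,\frac{\sum_qn_q\,m(q)}{d(x(p))\,m(p)}.$$
Let $U$ be the finite set of codes. A flat type has code $\vartheta(x(p))$, which we call a flat code.

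**Lemma 2.** *For a dense set of $(\vartheta,m)$, two distinct types have equal codes only if both are flat and have the same label.*

*Proof.* Choose the values of $\vartheta$ and $m$ algebraically independent over $\mathbb Q$. An equality $c(p,\mathbf n)=c(p',\mathbf n')$ is then an identity of rational functions. Both sides must contain the same variable $\vartheta(x)$, so the labels and degrees agree. It follows that
$$m(p')\sum_qn_q\,m(q)=m(p)\sum_qn'_q\,m(q).$$
If $p=p'$, then $\mathbf n=\mathbf n'$. Otherwise the variable $m(p)$ divides the linear form $\sum_qn_qm(q)$, so the first type is flat. By symmetry, so is the second. ∎

**Proof of Theorem 2.** *Step 1: making flat types predictable.* Let $B$ be the set of nodes with a differently labeled neighbor. Let $\ell_i\in\{0,1,\dots,\infty\}$ be the distance from $i$ to $B$. We add a tag to the state. At round $k$, the tag of $i$ is $\ell_i\bmod2$ if $\ell_i<k$, and is blank otherwise.

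A finite-state rule maintains the tags. A blank node takes the tag $0$ if it sees a different label. Otherwise, if it has tagged neighbors, it takes the opposite of their tag. This is well defined because, at round $k$, all tagged neighbors of a blank node are at distance $k-1$ from $B$.

If $\ell_i\le k$, then the type of $i$ at round $k$ is not flat. Indeed, either $i\in B$, or a neighbor at distance $\ell_i-1$ from $B$ has a different tag.

So a flat type at round $k$ forces all nodes within distance $k$ of $i$ to have the label $x=x_i$. Let $p_x^{(0)}$ be the initial state of $x$, and let $p_x^{(k+1)}$ be the result of applying $\delta$ to the flat type with state $p_x^{(k)}$. By induction on $k'\le k$, all nodes within distance $k-k'$ of $i$ have state $p_x^{(k')}$ at round $k'$. A flat type at round $k$ is therefore determined by its label and by $k$. The sequence $(p_x^{(k)})_{x\in\Sigma}$ is eventually periodic in $k$.

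*Step 2: the network.* Choose $(\vartheta,m)$ as in Lemma 2 for the enlarged algorithm. Put
$$\theta_i=\vartheta(x_i),\qquad\mu_i^{(0)}=1,\qquad\mu_i^{(k)}=m(q_i^{(k-1)})\quad(k\ge1).$$
We maintain the invariant
$$u_i^{(k)}=\theta_i\,\bar\mu_i^{(k)}/\mu_i^{(k)}.\tag{3}$$
For $k=0$, this defines the encoder $u_i^{(0)}=\vartheta(x_i)$. For $k\ge1$, it says that $u_i^{(k)}$ is the code of the type of $i$ at round $k-1$.

Given (3), the pair $(k,u_i^{(k)})$ determines $x_i$, $\mu_i^{(k)}$, $\bar\mu_i^{(k)}$, and $q_i^{(k)}$. For $k=0$, this holds because $\vartheta$ is injective. For $k\ge1$, Lemma 2 and Step 1 recover the type, and applying $\delta$ gives $q_i^{(k)}$. This defines $\operatorname{dec}_k$ and also determines $\mu_i^{(k+1)}$.

At layer $k+1$, use the scores (2) with $\mu=\mu^{(k)}$, $\nu=\mu^{(k+1)}$, $\rho=1$, and $t=0$. Each score is a positive function of $u_i^{(k)}$ times a positive function of $u_j^{(k)}$, so it has the stated form. Lemma 1 gives (3) for $k+1$, which proves part 1.

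Taking $m$ close enough to $1$ and $\vartheta(x)$ close enough to $d(x)^s$ puts all scores in $[1-\varepsilon,1+\varepsilon]$. This proves part 2.

The functions depend on $k$ only through the meaning of the flat codes, which is eventually periodic. Under Assumption 2, flat codes occur only at $k=0$, so one triple suffices. This proves part 3.

*Step 3: smoothness.* Let $D_k=\operatorname{diag}(u^{(k)})$. The matrices $D_k^{-1}\mathcal A^{(k)}D_{k-1}$ are row-stochastic. Their entries on edges and on the diagonal are at least some constant $c_0>0$. If $G$ is connected, every product of $n$ consecutive such matrices has all entries at least $c_0^n$. The $\ell_1$ distances between the rows of $D_k^{-1}T^{(k)}D_0$ therefore tend to zero. Row normalization removes $D_k$, and $D_0$ is a fixed positive diagonal matrix. Hence $S(T^{(k)})\to0$. ∎

**Proof of Corollary 1.** Under Assumption 1, only finitely many colors occur in the first $K$ rounds of color refinement. These rounds therefore form a finite-state algorithm, and Theorem 2 applies. Conversely, $r_j$ depends only on the features in $N(j)$. By (1), the features after $K$ layers are thus determined by $2K$ rounds of color refinement. ∎

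### A.3. Regarding Noise and Real-Valued States

**Proof of Theorem 3.** *Choosing the messages.* Add the parity of the round to the state. Fix an injection $\omega:\Sigma\to[0,1]$, write $\omega_i=\omega(x_i)$, and fix a small $\beta>0$. Choose $(\vartheta,m)$ as in Lemma 2, with $\vartheta(x)$ close to $d(x)^s$ and with $m(q)$ close to
$$\exp\big((-1)^k\beta\,\omega(x(q))\big),$$
where $k$ is the parity recorded in $q$. Define $\theta$ and $\mu^{(k)}$ as in the proof of Theorem 2, and let $c_i^{(k)}$ be the right side of (3).

Consider layer $k+1$ for $k\ge1$, with $\mu=\mu^{(k)}$ and $\nu=\mu^{(k+1)}$. By Assumption 2, $\omega$ is not constant on $N(i)$. Its mean under the weights $e^{y\omega_j}$ is therefore strictly increasing in $y$, since the derivative is a positive variance. Passing from $\mu$ to $\nu$ moves $y$ from $-(-1)^k\beta$ to $(-1)^k\beta$, up to the perturbation of $m$. There are finitely many neighborhood label patterns. So, for a small enough perturbation, some constant $\chi_0>0$ satisfies
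$$\chi_0\le(-1)^k\chi_i\le1\tag{4}$$
on all inputs, at all nodes, and for all $k\ge1$.

*The score function.* Choose $\eta_0>0$ so that the intervals $I_c=c\,[1-\eta_0,1+\eta_0]$, for $c\in U$, are disjoint. A feature $u_i\in I_c$ determines both $c$ and $\rho_i=u_i/c$. We decode it as we would decode $c$.

Use the scores (2) with the actual feature $u_i$. Set $t_i=0$ if $c$ is flat, which happens only for $k=0$. Otherwise set
$$t_i=(-1)^k(1/\rho_i-1).$$
The two codes determine all other quantities in (2), including the parity of $k$ and $\langle\omega\rangle_i^\mu$. This defines one continuous function $\Psi$ on $(\bigcup_cI_c)^2$. Its values lie in $[1-\varepsilon,1+\varepsilon]$ if $\beta$, the perturbations, and $\eta_0$ are small. Extend it continuously to $\mathbb R^2$ within the same bounds.

*Error correction.* Suppose that $u_i^{(k)}=\rho_ic_i^{(k)}$ with $|\rho_i-1|\le\eta_0$ for all $i$. By Lemma 1, a noiseless layer produces $\rho_i'c_i^{(k+1)}$. For $k=0$, we have $\rho_i'=\rho_i$. For $k\ge1$, (4) gives
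$$\rho_i'=\rho_i+(1-\rho_i)|\chi_i|,\qquad|\rho_i'-1|\le(1-\chi_0)|\rho_i-1|.$$

Noise in the scores changes every $r_i$, and hence every $\alpha_{ij}$, by a factor $1+O(\eta)$. All features are positive. Thus the noise in one layer changes each $\rho_i'$ by at most $C\eta$, for a constant $C$.

Take $\eta$ with $(C+1)\eta\le\chi_0\eta_0$. The error is at most $\eta$ initially and at most $(C+1)\eta\le\eta_0$ after the first layer. After each later layer, it is at most $(1-\chi_0)\eta_0+C\eta\le\eta_0$. Every feature therefore stays in the correct interval. ∎

**Proof of Theorem 4.** Fix a small $\eta_1>0$. We use three kinds of heads.

*One clock head.* Run the network of Theorem 3, without noise, for the algorithm whose state is just the label and the parity. Its feature $c_i^{(k)}$ determines $x_i$ and whether $k=0$. For $k\ge1$, it also determines the parity and the multiset of labels in $N(i)$. Hence it determines the exact value of $\chi_i$ at the next layer, and $|\chi_i|\ge\chi_0$.

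*$w$ storage heads.* With the convention $h^{(-1)}=h^{(0)}$, storage head $a$ holds
$$c_i^{(k)}\rho_i^{(k)},\qquad\text{where }\ \rho_i^{(k)}=1+\eta_1h_{i,a}^{(k-1)}.$$
It uses (2) with the messages of the clock. At layer 1, take $t=0$. At layer $k+1\ge2$, take
$$t_i=\big(\rho_i^{(k+1)}/\rho_i^{(k)}-1\big)\big/\chi_i.$$
Then $|t_i|\le\eta_1/\chi_0$, and Lemma 1 yields the required next value.

*$w'$ aggregation heads.* Aggregation head $b$ has its own messages $\mu_i^{(0)}=1$ and $\mu_i^{(k)}=1+\eta_1M_b(x_i,h_i^{(k-1)})$ for $k\ge1$. It holds $\theta_i\bar\mu_i^{(k)}/\mu_i^{(k)}$ and uses (2) with $t=0$. Lemma 1 again yields the required next value.

The initial features depend only on $x_i$ and $h_i^{(0)}$. It remains to check that the scores can be computed from the features.

For $k=0$, the storage heads give $h_i^{(0)}$. For $k\ge1$, they give $h_i^{(k-1)}$, and hence $\mu_i^{(k)}$ for each aggregation head. That head then gives $\bar\mu_i^{(k)}$, and so
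$$\sum_{j\in N(i)}M_b(x_j,h_j^{(k-1)})=d_i\big(\bar\mu_i^{(k)}-1\big)/\eta_1.$$
Applying $F$ gives $h_i^{(k)}$. This defines the decoder and determines every quantity in the scores of layer $k+1$.

These maps are continuous on the compact set of feature vectors of the above form, with stored values in $[0,1]^w$ and message sums in $[0,d_i]^{w'}$. The finitely many clock values split this set into disjoint compact pieces. The scores are close to $1$ when the clock parameters and $\eta_1$ are small. The Tietze extension theorem extends all the maps continuously, keeping the scores in $[1-\varepsilon,1+\varepsilon]$. ∎

### A.4. Regarding AERO-GNN

**Proof of Theorem 5.** Take $U$, $a_k$, $b_k$, and $u^{(k)}$ from Theorem 2 with $s=1/2$. Each code $c\in U$ determines a label, and hence a degree $d(c)$. Fix $\xi>0$ so that $(c,c')\mapsto c+\xi c'$ is injective on $U^2$. Constants below do not depend on $K$ or the graph.

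Let $d_H=2|U|^2$ and $v=-(1,2,\dots,d_H)$. Set $H_i^{(0)}=u_i^{(0)}v$, which is a linear function of the one-hot label, and set $\gamma_i^{(0)}=1$. At every layer, we then have $H_i=u_iv$ and $Z_i=z_iv$ for scalars $u_i,z_i$.

*Interpolation.* For $z>0$, the coordinates of $\sigma(\lambda zv)$ are $y-1,\ y^2-1,\dots,y^{d_H}-1$, where $y=e^{-\lambda z}\in(0,1)$. They span the polynomials in $y$ of degree at most $d_H$ that vanish at $1$. By Hermite interpolation, a linear combination of them can take any prescribed values and first derivatives in $z$ on $U$, or on $U+\xi U$.

The scale $\lambda$ ranges over a compact interval. The coefficients and second derivatives of the interpolant are therefore at most a constant times the largest prescribed absolute value.

*The ideal run.* First replace softplus by $\exp$. We maintain $u=z=u^{(k)}$ after layer $2k$.

Layer $2k+1$ advances the algorithm. Choose $W_{edge}$ by interpolation on $U$ so that the scores are $\exp(a_{k+1}(z_i)+b_{k+1}(z_j))$. Use the constant hop attention $\xi$. After this layer,
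$$u=u^{(k+1)},\qquad z=u^{(k)}+\xi u^{(k+1)}.$$

Layer $2k+2$ resets the memory. Now $z_i=c+\xi c'$ determines $u_i=c'$. Interpolate on $U+\xi U$ so that the scores are $c'^2/d(c')$. Then $r_i^{1/2}=u_i$, and (1) shows that $u$ is unchanged. Use the hop attention $g(z_i)$, where
$$g(c+\xi c')=1-\frac{c+\xi c'}{c'},\qquad g'(c+\xi c')=-\frac1{c'}.$$
The new memory is $z_i+u_ig(z_i)=u_i$, as required.

In both kinds of layers, prescribe zero derivatives for the two functions in the exponent of the score. Let $W^*$ interpolate the one-hot encoding of $\operatorname{dec}_K$ on $U$. All prescribed values come from a fixed finite set, so all parameters are bounded. This proves the claim for $\exp$.

*The run with softplus.* Subtract $\Lambda\ge1$ from the prescribed values of the row function in every score. The parameters, and the second derivatives of the score interpolants, are now $O(\Lambda)$.

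At layer $\ell$, let $e_\ell$ be the largest absolute difference between $\log u_i$ and its ideal value. Let $f_\ell$ be the largest absolute difference between $z_i$ and its ideal value. Initially $e_0=f_0=0$.

Suppose that $e_1,\dots,e_\ell\le E$, where $E$ is below a small constant. At an advancing layer,
$$f_\ell\le f_{\ell-1}+O(E).$$
At a resetting layer, the derivative of $z+ug(z)$ in $z$ vanishes at the ideal point, so
$$f_\ell\le O\big(E+(E+f_{\ell-1})f_{\ell-1}\big).$$
Induction over pairs of layers gives $f_\ell\le C_1E$ for a constant $C_1$.

The prescribed score derivatives are zero. Each argument of softplus at layer $\ell+1$ therefore equals the ideal exponent minus $\Lambda$, up to an error $O(\Lambda E^2)$. We also have $\operatorname{softplus}(y)=e^y(1+O(e^y))$ for $y\le0$. If $\Lambda$ is large and $\Lambda E^2\le1$, each score thus equals its ideal value times
$$e^{-\Lambda}\exp\big(O(\Lambda E^2+e^{-\Lambda})\big).$$
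The common factor $e^{-\Lambda}$ cancels in the normalization. Multiplication by a fixed nonnegative matrix with nonzero rows does not increase the largest logarithmic error of a positive vector. Hence, for a constant $C_2$,
$$e_{\ell+1}\le e_\ell+C_2(\Lambda E^2+e^{-\Lambda}).$$

Take $\Lambda=\Lambda_0+3\log K$ and $E=4C_2Ke^{-\Lambda}$. For a large enough constant $\Lambda_0$ and all $K\ge1$, the number $E$ is as small as required and $\Lambda E^2\le e^{-\Lambda}$. By induction,
$$e_\ell\le2C_2\,\ell\,e^{-\Lambda}\le E\qquad\text{for all }\ell\le2K.$$
So $H$ and $Z$ stay bounded. The output differs from the one-hot encoding of $q_i^{(K)}$ by $O(E)<1/2$ in every coordinate, and its largest coordinate is correct. The parameters are $O(\Lambda)=O(\log(K+1))$. ∎
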